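# Learning Coalition-Proof Equilibria by Trial and Error in Generic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium is *coalition-proof* if no group of players has a profitable deviation that is itself safe from further such deviations by its own members. The concept was devised for players who know the game and can talk freely. This paper shows that it can be learned by players who observe only their own actions and payoffs. Under *nested trial and error learning*, a player puts a successful experiment on probation and goes on experimenting on top of it. Suppose that a finite game has no payoff ties and has a coalition-proof equilibrium in pure strategies. Then such equilibria are played nearly all of the time, provided that initial experiments are sufficiently rare and the players are suitably patient. Patience without nesting is not enough: we determine exactly which outcomes Young's interactive trial and error rule selects in interdependent games, for every fixed waiting time.

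## 1. Introduction

Imagine a market in which each firm occasionally tries a new price and watches what happens to its profit. Once in a while two firms will raise their prices in the same week, and both will do better. They have formed a cartel, although neither need know that the other exists. Whether it lasts depends on what they try next. One of them may discover that it pays to undercut, and the undercutting may in turn be undone by a further experiment.

Bernheim, Peleg, and Whinston (1987) built *coalition-proof equilibrium* on this kind of regress. A joint deviation counts against an agreement only if no subgroup of the deviators has a further deviation that counts. Their players carry out the regress by reasoning and discussion. We ask whether it can be carried out by players who do neither.

The question is suggested by the *interactive trial and error* (ITE) rule of Young (2007). This rule is *payoff-based*: each player responds only to his own actions and payoffs. It favors Nash equilibria because one experiment can upset any other outcome, whereas an equilibrium requires two. The two may be simultaneous, in which case they amount to a deviation by a coalition. Or they may be consecutive, in which case they merely exhaust the patience of a bystander, who waits one period before reacting to a change in his payoff. Young remarks in a footnote that the length of this wait is a matter of convenience. For reaching Nash equilibrium it is. But as bystanders become more patient, accidental coalitions become the main threat to an equilibrium, and they determine which equilibria survive.

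Our main result, theorem 1, concerns a rule that subjects these coalitions to further trial and error. It applies to finite games without payoff ties, with all solution concepts taken in pure strategies. When the noise is small and waiting times are suitably long, the rule selects a strong equilibrium (Aumann, 1959) if there is one. Failing that it selects coalition-proof equilibria. Failing that it selects the outcomes whose smallest credible blocking coalition is as large as possible, and these are Nash equilibria whenever the game has any. The rule uses only comparisons of a player's own payoffs and need not depend on the number of players.

There are two further results. Theorem 2 identifies what ITE learning itself selects in interdependent games when the waiting time is lengthened. The selection depends on the waiting time, but it need not be coalition-proof however long the players wait. Theorem 3 gives a version of the nested rule, tuned to the size of the game, whose state space does not grow as the noise vanishes. In games without ties that have coalition-proof equilibria, these are exactly its stochastically stable outcomes.

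Earlier payoff-based rules lead to Nash or approximate Nash equilibrium (Foster and Young, 2006; Young, 2007; Babichenko, 2012), to the pure equilibria with the highest total payoff (Pradelski and Young, 2012), or to the outcomes with the highest total payoff (Marden, Young, and Pao, 2014). These criteria do not deliver coalition-proofness, since the only coalition-proof equilibrium can be Pareto dominated by another Nash equilibrium. Newton (2012) and Avrachenkov and Singh (2015) study the stochastic stability of outcomes that resist coalitions, but they assume that groups can find and execute profitable joint moves. Closest in spirit are Nax and Perc (2015), who relate individual directional learning in public goods games to equilibria that resist groups of a given size. We know of no earlier payoff-based rule that has been shown to select coalition-proof equilibria in generic finite games.

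When there are no ties, changes in payoffs can serve as signals, so one could imagine a protocol in which the players transmit the game to one another and then solve it. Nothing of that kind happens here. The players have no identities and no common clock, and they never learn anything about how another player ranks particular outcomes.

## 2. Nested trial and error learning

Let $G$ be a game with players $N=\{1,\dots,n\}$, finite action space $A=\prod A_i$, and payoff functions $u_i$. We assume that $n\ge2$ and $|A_i|\ge 2$. Elements of $A$ are *profiles*. The game has *no ties* if every $u_i$ is one-to-one, which is true of almost all games on $A$.

**Definition** (Bernheim, Peleg, and Whinston, 1987). Let $S$ be a nonempty set of players. A profile $a$ is *self-enforcing for $S$* if it is $S'$-proof for every nonempty proper subset $S'$ of $S$. It is *$S$-proof* if it is self-enforcing for $S$ and there is no profile $b$, also self-enforcing for $S$, with $b_{-S}=a_{-S}$ and $u_i(b)>u_i(a)$ for all $i\in S$. A *coalition-proof equilibrium* is an $N$-proof profile.

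The *order* $s(a)$ of a profile is the size of the smallest $S$ for which $a$ is not $S$-proof, or $\infty$ if there is none. Thus $s(a)\ge2$ means that $a$ is a Nash equilibrium, and $s(a)=\infty$ means that it is coalition-proof. A profile is a *strong equilibrium* if no coalition has any deviation that benefits all its members.

We now describe the rule. Each player keeps a list of *benchmarks*, numbered by *levels* $0,1,\dots,d$. A benchmark consists of an action and a payoff, and it carries a timer. Benchmark payoffs increase strictly with the level. Level 0 is the player's established way of behaving, and the higher levels are discoveries still on probation. His *standing action* is the action in his top benchmark, or a *fallback action* if the list is empty.

The player also remembers his last action and payoff, and he is in one of four moods: content, tentative, watchful, or discontent. Each period has three steps.

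**Review.** If one of his timers is at zero, let $k$ be the lowest such level. That benchmark *expires*. He deletes it together with all higher ones, and he becomes discontent for a *spell* of periods beginning with this one. The new spell replaces any spell in progress. If $k=0$, he also draws a fallback action uniformly at random.

**Play.**

- A *content* player plays his standing action unless he *experiments*, in which case he chooses one of his other actions uniformly at random. He experiments with probability $\lambda_i\varepsilon$ if his top level is 0, and with probability $q_i$ otherwise.
- A *tentative* player repeats his last action.
- A *watchful* player plays his standing action.
- A *discontent* player chooses uniformly among the actions other than his last one.

**Update.** His payoff is *steady* if it equals his payoff in the previous period. A steady payoff *confirms* the benchmark having that payoff, if there is one. If the payoff is steady and he is tentative, or is watchful with an empty list, he adds his current action and payoff to the top of his list. The new benchmark counts as confirmed. The timer of a confirmed benchmark is set to a *waiting time*, and all other timers drop by one. His next mood is the first of the following that applies:

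1. discontent, if his spell is not over;
2. tentative, if he has just experimented and earned more than his top benchmark payoff;
3. content, if his top benchmark has just been confirmed;
4. watchful.

The constants $\lambda_i>0$ and $q_i\in(0,1)$ are arbitrary. Waiting times and spell lengths may differ across players. They may also be random, in which case each is drawn independently from a distribution that depends only on the player, the level, and $\varepsilon$. Waiting times at level $d$ lie in $[\alpha_d,\beta_d]$, and spells caused by an expiry at level $d$ have lengths in $[\beta_d,\gamma_d]$. Here $4\le\alpha_d\le\beta_d\le\gamma_d$ are integers depending on $\varepsilon$ such that, as $\varepsilon\to0$,

$$\varepsilon\gamma_0\to0\qquad\text{and}\qquad \frac{\gamma_{d+1}\log(1/\varepsilon)}{\alpha_d}\to0\quad\text{for each }d. \tag{1}$$

In words, players are much more patient with older benchmarks than with newer ones. One choice that works for every action space is $\alpha_d=\beta_d=\gamma_d=4+\lfloor\varepsilon^{-1/(d+2)}\rfloor$.

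We call this process *nested trial and error* (NTE) *learning*. It is a finite Markov chain.[^1] Following Young, we say that a set of profiles is played *at least $1-\delta$ of the time* if, almost surely, the lower limit of the fraction of periods in which play lies in the set is at least $1-\delta$.

[^1]: A state need only be meaningful. Benchmark payoffs are payoffs of $G$, the remembered actions and payoffs come from a common profile, and timers and spells respect their upper bounds. Content and tentative players have nonempty lists, and a tentative player's last payoff exceeds his top benchmark payoff. Different players' lists need not be related in any way.

**Theorem 1.** *Let $G$ be a finite game with no ties, and let $\delta>0$. Suppose that the players use NTE learning, starting from any state. The following hold for all sufficiently small $\varepsilon$.*

*(i) If $G$ has a coalition-proof equilibrium, then coalition-proof equilibria are played at least $1-\delta$ of the time.*

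*(ii) If $G$ has a strong equilibrium, then almost surely the level-0 benchmarks eventually remain fixed at a strong equilibrium, which is played at least $1-\delta$ of the time.*

*(iii) If $G$ has no coalition-proof equilibrium, then the profiles of maximum order are played at least $1-\delta$ of the time. The long-run frequency of each of them has a positive limit as $\varepsilon\to0$.*

The process depends only on how each player ranks the profiles, and there are finitely many rankings. Hence one bound on $\varepsilon$ serves for all games without ties on a given $A$.

## 3. Discussion

Suppose that everyone is content at $a$ and several players happen to experiment at once. Those who gain repeat their new actions, while those who lose go back. Since there are no ties, the new payoffs recur only if nobody went back. So by asking a success to repeat itself, a player unknowingly checks that all his fellow deviators gained.

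If they did, they begin to experiment frequently from the new profile. The other players have seen their payoffs change, so they are watchful and do not experiment. Any further deviation therefore comes from a subset of the original deviators. This restriction is an assumption in the definition of coalition-proofness. Here it follows from a feature borrowed from ITE learning, namely that a player who is disturbed by others waits to see what happens.

Finally, a benchmark expires when play stays away from it for too long. Thus a deviation destroys the benchmark from which it started, unless it is destroyed first by a further deviation. This is the recursion in the definition.

Figure 1 gives an example, adapted from one of Bernheim, Peleg, and Whinston.

| | $a_2=0,\ a_3=0$ | $a_2=1,\ a_3=0$ | $a_2=0,\ a_3=1$ | $a_2=1,\ a_3=1$ |
|---|---|---|---|---|
| $a_1=0$ | **6, 6, 7** | 1, 1, 3 | 8, 8, 1 | 3, 3, 5 |
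| $a_1=1$ | 2, 2, 4 | 5, 5, 2 | 4, 4, 6 | **7, 7, 8** |

*Figure 1. A three-person game with two pure Nash equilibria, shown in bold.*

The equilibria are $e=(0,0,0)$ and $g=(1,1,1)$, and everyone prefers $g$. But players 1 and 2 can move from $g$ to $h=(0,0,1)$, where both get their highest payoff. Hence only $e$ is coalition-proof, and there is no strong equilibrium. ITE learning gives positive limiting frequency to both equilibria (see theorem 2), and the rule of Pradelski and Young selects $g$.

Under NTE learning, players established at $g$ eventually move to $h$ and stay there until $g$ expires. Players established at $e$ occasionally move to $g$, but they soon go on to $h$. The probationary benchmark $g$ then expires before the older benchmark $e$ does, and they return to $e$.

## 4. Proof of theorem 1: preliminaries

For profiles $a$ and $b$, let $M(a,b)=\{i:a_i\ne b_i\}$ be the set of *movers*. Say that $b\neq a$ is an *improvement* on $a$ if $u_i(b)>u_i(a)$ for every mover $i$. The strong equilibria are the profiles that have no improvement. An improvement is *credible* if $b$ is $M(a,b)$-proof.

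Descriptions of coalition-proofness in terms of deviations are familiar (see Moreno and Wooders, 1996). We need a version in which only movers count.

**Claim 1.** *A profile $a$ is $S$-proof if and only if it has no credible improvement $b$ with $M(a,b)\subseteq S$.*

**Proof.** Suppose that $b$ is such an improvement, and let $M=M(a,b)$. Then $b$ is self-enforcing for $M$ and better for all its members, so $a$ is not $M$-proof. Hence it is not $S$-proof.

Conversely, suppose that $a$ is not $S$-proof. Take a minimal $S'\subseteq S$ for which $a$ is not $S'$-proof. Then $a$ is self-enforcing for $S'$. So there are profiles that agree with $a$ outside $S'$, are self-enforcing for $S'$, and are better than $a$ for every member of $S'$. Among these choose $b$ to maximize $\sum_{i\in S'}u_i(b)$. Then $b$ is $S'$-proof, hence $M(a,b)$-proof, and it is the required improvement. ∎

In particular, $s(a)$ is the least number of movers in a credible improvement on $a$.

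**Definition.** A *chain* of depth $d$ is a sequence $C=(a^0,\dots,a^d)$ in which each $a^k$, $k\ge1$, is an improvement on $a^{k-1}$, and the sets $S_0=N$ and $S_k=M(a^{k-1},a^k)$ satisfy $S_0\supseteq S_1\supseteq\dots\supseteq S_d$. An *extension* of $C$ is a chain $Cb=(a^0,\dots,a^d,b)$, and $C$ is its *parent*. A chain of positive depth is *credible* if its last improvement is credible.

A member of $S_d$ gains at every step, so the profiles in a chain are distinct and $d<|A|$. Claim 1 gives the following:

$$\text{a chain of positive depth is credible if and only if it has no credible extension.} \tag{2}$$

**Definition.** At the end of a period the process is *ready for $C$* if:

- $a^d$ has just been played;
- each player $i$ holds exactly the benchmarks $(a_i^k,u_i(a^k))$ for which $i\in S_k$;
- the level-$d$ timers have just been set;
- the members of $S_d$ are content and everyone else is watchful.

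It is *settled at $a$* if it is ready for the chain $(a)$.

When the process is ready for $C$, the standing actions form the profile $a^d$.

Since there are no ties, a player's payoff is steady exactly when the whole profile is the same as in the previous period. We may therefore speak of *steady periods*. A period in which someone is discontent is never steady.

A quantity is *negligible* if it is $O(\varepsilon^r)$ for every $r$. By (1) we may take $\varepsilon$ so small that $\gamma_0\le1/\varepsilon$ and $\gamma_{d+1}\le\alpha_d$ at all levels that can occur.

## 5. Proof of theorem 1

We first show that the players' lists continue to fit together as a chain, even though their timers need not agree.

**Claim 2.** *Suppose that the process is ready for $C=(a^0,\dots,a^d)$ and that $b$ is played next. Unless an expiry intervenes, the process is next ready*

*(a) for $C$ after one period, if $b=a^d$;*

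*(b) for $Cb$ after two periods, if $b$ is an improvement on $a^d$;*

*(c) for $C$ after at most four periods, otherwise.*

*In each case only the last of these periods is steady.*

**Proof.** The experimenters are the players in $M(a^d,b)$, and they all belong to $S_d$. Case (a) is immediate.

In case (b) all the experimenters become tentative and everyone else is watchful. So $b$ is repeated, and the experimenters add it to their lists. No other benchmark is confirmed, because the profiles in $Cb$ are distinct.

In case (c) some experimenter fails to gain and returns to his standing action. The second profile therefore differs from $b$, nothing is added, and everyone is then watchful. From the third period on $a^d$ is played. The first steady period is the third or the fourth, and it confirms level $d$. ∎

Suppose that a benchmark expires at the start of period $t$, and let $t'$ be the first steady period from $t$ on. We call the periods $t,\dots,t'$ a *collapse*. Its *level* $k$ is the lowest level at which a benchmark expires during these periods.

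**Claim 3.** *(a) If $k=0$, then whatever the state before period $t$, the collapse ends with the process settled at the profile of fallback actions.*

*(b) Suppose that $k\ge1$ and that the collapse begins with the first expiry since the process was last ready, say for $(a^0,\dots,a^d)$. Then it ends with the process ready for $(a^0,\dots,a^{k-1})$.*

*In both cases it lasts at most $3\gamma_k$ periods.*

**Proof.** No benchmark is confirmed or added in periods $t,\dots,t'-1$. Hence nobody is content or tentative in periods $t+2,\dots,t'$.

Every timer of level $k$ or higher is at most $\gamma_k$ in period $t$, so all the expiries in the collapse occur by period $t+\gamma_k$. The resulting spells are over before period $t+2\gamma_k$. So are any earlier spells in case (a), and in case (b) there are none. If the collapse has not already ended, the same standing actions are played in periods $t+2\gamma_k$ and $t+2\gamma_k+1$. Thus it lasts at most $2\gamma_k+2\le3\gamma_k$ periods.

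Let a level-$k$ benchmark expire in period $\tau$ of the collapse. Its owner is discontent for at least $\beta_k$ periods, so $t'\ge \tau+\beta_k$. Every other level-$k$ timer is at most $\beta_k$ in period $\tau$. Hence every level-$k$ benchmark expires by the start of period $t'$. By then the players have deleted all benchmarks of level $k$ or higher, and no others.

Period $t'$ is steady, so nobody is discontent in it, and therefore everyone is watchful. If $k=0$, they all play their fallback actions and adopt them as benchmarks. If $k\ge1$, claim 2 shows that the lists just before period $t$ were those of $(a^0,\dots,a^d)$. So the standing actions now form $a^{k-1}$, and level $k-1$ is confirmed. ∎

**Claim 4.** *From any state, the process almost surely becomes settled.*

**Proof.** Since the state space is finite, it suffices to find a path of positive probability. Follow any path on which nobody experiments. If a level-0 benchmark ever expires, apply claim 3(a).

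Suppose that none does. After the first period nobody is tentative, so no more benchmarks of positive level are added and there are only finitely many expiries. Eventually nobody is discontent, the profile is a constant $a$, and every list is nonempty. Any benchmark of player $i$ whose payoff differs from $u_i(a)$ is then deleted in finite time. Since the payoffs in a list are distinct, he is left with the single benchmark $(a_i,u_i(a))$. The process is then settled at $a$. ∎

By claims 2 and 3, from then on the steady periods are exactly those that end in a ready state, and each confirms only the top level of the corresponding chain.

We next ask how long a chain survives. Let $C$ have depth $d$. The *trial of $C$* is the process started ready for $C$, with all timers below level $d$ switched off. Claims 2 and 3 apply to it. If $d\ge1$, let $T(C)\le\infty$ be the number of periods until the trial is ready for the parent of $C$.

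Divide the trial into *rounds*. A round begins when the process is ready for $C$. It ends when the process is next ready for $C$, or when a level-$d$ benchmark expires. In the latter case it is *fatal*. The rounds are independent repetitions of the same random experiment, stopped at the first fatal one. Each lasts at most $\beta_d$ periods.

A round that forms no extension lasts at most $4\le\alpha_d$ periods and is not fatal. A round that forms $Cb$ takes two periods to do so, and then coincides with the trial of $Cb$ until the round ends. It is fatal exactly when $T(Cb)+2$ exceeds the shortest of the level-$d$ waiting times. Hence such a round is

$$\text{fatal if } T(Cb)\ge\beta_d,\qquad\text{and not fatal if } T(Cb)\le\alpha_d-2. \tag{3}$$

**Claim 5.** *Let $C$ have depth $d\ge1$. If $C$ is credible, then $\Pr[T(C)<\beta_{d-1}]$ is negligible. If $C$ is not credible, then $\Pr[T(C)>\alpha_{d-1}-2]$ is negligible.*

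**Proof.** Depths are bounded, so we may argue by downward induction and assume the claim for all extensions of $C$.

Suppose that $C$ is credible. By (2) none of its extensions is credible. By (3) and the induction hypothesis, a round is fatal with negligible probability. The event $T(C)<\beta_{d-1}$ requires that one of the first $\beta_{d-1}\le1/\varepsilon$ rounds be fatal, so its probability is negligible too.

Suppose that $C$ is not credible. By (2) it has a credible extension $Cb$. The members of $S_d$ experiment with the fixed probabilities $q_i$, so each round begins with $b$ with some probability $c>0$ that does not depend on $\varepsilon$. By (3) and the induction hypothesis, each round is fatal with probability at least $c/2$ when $\varepsilon$ is small.

The expiry that ends a fatal round belongs to a collapse of level $d$, because the lower timers are off. So if one of the first $m$ rounds is fatal, claim 3 gives

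$$T(C)\le m\beta_d+3\gamma_d\le(m+3)\gamma_d.$$

Take $m=\lfloor(\alpha_{d-1}-2)/\gamma_d\rfloor-3$. Then

$$\Pr[T(C)>\alpha_{d-1}-2]\le(1-c/2)^m.$$

By (1), $m/\log(1/\varepsilon)\to\infty$, so this is negligible. ∎

We can now complete the proof. The trial of the chain $(a)$ is the actual process started settled at $a$. Let $p(a)$ be the probability that one of its rounds is fatal. A round begins with the profile $b$ with probability

$$\pi(a,b)=\prod_{i\in M(a,b)}\frac{\lambda_i\varepsilon}{|A_i|-1}\prod_{i\notin M(a,b)}(1-\lambda_i\varepsilon).$$

By (3) and claim 5, $p(a)$ differs by a negligible amount from the sum of $\pi(a,b)$ over the credible improvements $b$ on $a$. By claim 1 there are therefore constants $\kappa(a)>0$ such that

$$p(a)\sim\kappa(a)\,\varepsilon^{s(a)}\ \text{ if } s(a)<\infty,\qquad p(a)\text{ is negligible if } s(a)=\infty. \tag{4}$$

Moreover, $p(a)=0$ exactly when $a$ is a strong equilibrium. If $a$ has no improvement, no round forms an extension. If it has one, then with positive probability the extension is formed and nobody experiments for the next $\beta_0$ periods, which is fatal.

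Define a *visit to $a$* to run from the time the process becomes settled at $a$ to the end of the next level-0 collapse. In that collapse every player draws a new fallback action. By claim 3, the profiles of the visits after the first are independent and uniform on $A$.

Count the remainder of the final collapse as part of the fatal round. With probability $1-O(\varepsilon)$ a round consists of one period in which $a$ is played. Otherwise it lasts at most $4\gamma_0$ periods. So if $p(a)>0$, Wald's identity shows that a visit to $a$ has expected length $(1+O(\varepsilon\gamma_0))/p(a)$. The expected number of its periods in which $a$ is not played is $O(\varepsilon\gamma_0)/p(a)$.

Suppose that $G$ has a strong equilibrium. Visits to other profiles end almost surely, so eventually a visit to a strong equilibrium begins. It never ends, and the equilibrium is played in a fraction $1-O(\varepsilon)$ of its periods. This proves (ii). It also proves (i) for such games, since strong equilibria are coalition-proof.

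Suppose that $G$ has no strong equilibrium. By the strong law for semi-Markov processes, the long-run frequency of $a$ is almost surely

$$\frac{1/p(a)}{\sum_{b\in A}1/p(b)}+O(\varepsilon\gamma_0).$$

By (1) and (4), this tends to zero unless $a$ has maximum order. If the maximum order is finite, the limits for the maximizers are proportional to $1/\kappa(a)$. This proves (i) and (iii). ∎

## 6. Patience without nesting

It is natural to ask whether ITE learning would do as well if its players simply waited longer. We recall the rule, with an arbitrary waiting time $w\ge1$. Young's version has $w=1$.

Each player has a single benchmark action and benchmark payoff. A content player experiments with probability $\varepsilon$, choosing another action uniformly at random. He remains content, and he adopts the action and its payoff as his benchmark if the payoff beats the old one.

A player who is neither experimenting nor discontent plays his benchmark action. He is then content, watchful, or hopeful according as his payoff is equal to, below, or above the benchmark. Watchful and hopeful players do not experiment. After $w+1$ consecutive such periods below the benchmark he becomes discontent. After $w+1$ consecutive such periods above it he becomes content, with the latest payoff as his benchmark payoff.

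A discontent player chooses uniformly among all his actions. With a probability between $\theta$ and $1-\theta$, where $\theta>0$ is fixed, he becomes content and adopts the current action and payoff as his benchmark.

In this section ties are allowed. We assume only Young's condition of *interdependence*: at every profile, every nonempty proper subset of the players can change the payoff of some outsider by changing its own actions.

Let $r(a)$ be the least number of movers in a deviation from $a$ that benefits *at least one* mover, or $\infty$ if there is none. This is close to the *resilience* of Abraham, Dolev, Gonen, and Halpern (2006), except that here the beneficiary must himself move. Put

$$R(a)=\min\{r(a),\,w+1\}.$$

**Theorem 2.** *Let $G$ be a finite interdependent game, and suppose that the players use ITE learning with a fixed waiting time $w$. As $\varepsilon\to0$, the long-run frequency of a profile stays bounded away from zero if the profile maximizes $R$, and tends to zero otherwise.*

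**Proof.** Say that the process is *settled at $a$* if every player $i$ is content with benchmark $(a_i,u_i(a))$.

Given any state, let $x$ agree with the benchmark actions of all players who are not discontent. To *hold $x$* is to play it for $w+1$ periods, during which nobody experiments or ceases to be discontent. The probability of this is bounded away from zero. Afterwards each player is either discontent, or content with benchmark $(x_i,u_i(x))$. If $x$ is played once more and all the discontent players become content, the process is settled. So the expected time to become settled is bounded as $\varepsilon\to0$.

Next suppose that someone is discontent. We use Young's contagion argument. Hold $x$, and let $D$ be the resulting set of discontent players. If $D\ne N$, interdependence gives a profile $y$ that differs from $x$ only on $D$, and a player $j\notin D$ with $u_j(y)\ne u_j(x)$. Hold $y$ and then hold $x$. If $u_j(y)<u_j(x)$, the first step makes $j$ discontent. Otherwise the first step raises his benchmark and the second makes him discontent. Repeating this makes everyone discontent, after which they can all become content at any profile. Hence there is a constant $c>0$ such that

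$$\text{if someone is discontent, each profile has probability at least } c \text{ of being the next settled one.} \tag{5}$$

Now start settled at $a$. A *change* occurs when a benchmark is altered or someone becomes discontent. An *attempt* lasts until the first change or the first period without an experiment. In the latter case $a$ is played and the process is again settled at $a$. An attempt lasts more than $j$ periods with probability at most $(n\varepsilon)^j$.

A change requires either a successful experiment, and hence at least $r(a)$ experiments in one period, or else experiments in $w+1$ consecutive periods. So an attempt ends in a change with probability $O(\varepsilon^{R(a)})$.

Conversely, if $r(a)$ is finite then $r(a)$ suitable simultaneous experiments produce a change. Also, by interdependence, player 1 has an action that alters someone else's payoff at $a$. If he alone experiments, and tries this action $w+1$ times running, a change occurs by the end. So the probability that an attempt ends in a change has exact order $\varepsilon^{R(a)}$.

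Let a *visit to $a$* last until the first settled state at or after the first change. Its expected length has exact order $\varepsilon^{-R(a)}$. The expected number of its periods in which $a$ is not played is $O(\varepsilon^{1-R(a)})$.

The profiles of successive visits form a Markov chain on $A$. If nobody becomes discontent during a visit, the sum of the benchmark payoffs strictly increases. So someone becomes discontent in any $|A|$ successive visits. By (5), every profile is reached within $|A|$ visits with probability at least $c$. The chain is therefore irreducible, and its stationary probabilities are at least $c/|A|$.

It follows that the fraction of time spent in visits to $a$ has exact order $\varepsilon^{\max R-R(a)}$. This fraction differs from the frequency with which $a$ is played by $O(\varepsilon)$. ∎

When $w=1$ we have $R(a)=2$ at every pure Nash equilibrium, so the original rule eliminates none of them. Longer waits do select among equilibria. In figure 1 we have $r(e)=3$ and $r(g)=2$, so any $w\ge2$ selects $e$. But the criterion ignores whether a deviation is credible, as figure 2 shows.

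| | $X$ | $Y$ | $Z$ |
|---|---|---|---|
| $X$ | **7, 7** | 4, 5 | 9, 1 |
| $Y$ | 5, 4 | **6, 6** | 3, 2 |
| $Z$ | 1, 9 | 2, 3 | 8, 8 |

*Figure 2. A game in which no waiting time makes ITE learning select the coalition-proof equilibrium.*

The pure equilibria are $(X,X)$ and $(Y,Y)$, and only the first is coalition-proof. Both have $r=2$, because both are vulnerable to the joint move to $(Z,Z)$. Under ITE learning the inferior equilibrium therefore keeps a positive share of the time, whatever $w$ may be. Under NTE learning its share tends to zero.

## 7. Extensions

The timers in NTE learning grow as $\varepsilon$ shrinks, whereas ITE learning has a fixed set of states. This difference can be removed if the rule is allowed to depend on the size of the game. One then obtains all the coalition-proof equilibria, with equal weights.

**Theorem 3.** *For each finite action space $A$ there is a payoff-based rule, with a noise parameter $\eta$, that has the following properties in every game on $A$ with no ties. Its set of states is finite and does not depend on $\eta$, and its transition probabilities are polynomials in $\eta$. If the game has a coalition-proof equilibrium, then from any initial state the long-run distribution of play tends, as $\eta\to0$, to the uniform distribution on the coalition-proof equilibria.*

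**Proof.** Let $K=|A|$, $\varepsilon=\eta^{5K+5}$, $\lambda_i=1$, and $q_i=1/2$. Let $L=(5K+5)(n+2)$, so that $\eta^L=\varepsilon^{n+2}$. We modify NTE learning in two ways.

First, timers are replaced by coins. At level $d<K$ put $m=K-d$. A waiting time is the time needed to obtain $L$ heads from a coin that is tossed once per period and shows heads with probability $\eta^{5m+1}$. A spell is defined in the same way, with probability $\eta^{5m+3}$. A player need only store the numbers of heads so far and the level of his current spell.

Second, at each review every player *restarts* with probability $\varepsilon^{n+1}$, independently of everything else. This means that he acts as if a level-0 benchmark had expired.

The assertions about states and transition probabilities are now clear. To compare this process with NTE learning, put

$$\alpha_d=\lceil\eta^{-5m}\rceil,\qquad \beta_d=\lceil\eta^{-5m-2}\rceil,\qquad \gamma_d=\lceil\eta^{-5m-4}\rceil .$$

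These satisfy (1) at all levels that can occur. A waiting time is less than $\alpha_d$ with probability at most $(\alpha_d\eta^{5m+1})^L=O(\eta^L)$. It exceeds $\beta_d$ with negligible probability, since the expected number of heads by then is at least $1/\eta$. In the same way, a spell length falls outside $[\beta_d,\gamma_d]$ with probability $O(\eta^L)$.

Long-run frequencies are given by the stationary distribution of some recurrence class, so let $\mu$ be any stationary distribution. Let $\rho$ be the probability that someone restarts in a given period, which has exact order $\varepsilon^{n+1}$. By looking back to the most recent restart, we can generate a state with distribution $\mu$ as follows. Draw a state from $\mu$, let a restart occur, and run the process without further restarts for an independent geometric number $J$ of periods, with mean $1/\rho$.

The timers and spells already running at the restart have remaining lengths stochastically no greater than new ones. So they exceed their upper bounds with negligible probability. At most $2n$ new ones begin in each period, and the probability that any of those begun in the $J$ periods is out of range is $O(\eta^L/\rho)=O(\varepsilon)$. Except on an event of probability $O(\varepsilon)$, we can therefore couple the process with NTE learning in which waiting times and spells are conditioned to lie in their ranges.

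By claim 3(a), that process becomes settled within $3\gamma_0$ periods. By (4), a visit to a profile that is not coalition-proof has expected length $O(\varepsilon^{-n})$. Each subsequent visit is to a coalition-proof equilibrium with probability at least $1/K$. So the first visit to a coalition-proof equilibrium, say $a^*$, begins after an expected time $O(\varepsilon^{-n})$. We then have three estimates:

- The $J$ periods end before this visit begins with probability $O(\rho\varepsilon^{-n})=O(\varepsilon)$.
- The visit has a fatal round beginning within the $J$ periods with probability at most $p(a^*)/\rho$, which is negligible.
- Period $J$ falls in a round of this visit that contains an experiment with probability $O(\varepsilon\gamma_0)$. Indeed, on average at most $1/\rho$ rounds begin. Each contains an experiment with probability $O(\varepsilon)$, and it then contains period $J$ with probability at most $4\gamma_0\rho$.

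Hence, with probability tending to one, the process is settled at $a^*$ at the end of period $J$. It follows that $\mu$ concentrates on states that are settled at coalition-proof equilibria.

The state before the restart also has distribution $\mu$. So with probability tending to one all lists are nonempty at that time, and every player draws a new fallback action in the ensuing collapse. The profiles of all the visits, including the first, are then independent and uniform on $A$. The first coalition-proof one among them is uniform on the coalition-proof equilibria. ∎

Several limitations remain. Theorems 1 and 3 use the absence of ties to ensure that everyone notices every change of profile, and we have not extended them to all interdependent games. They concern pure strategies and payoffs observed without error. Our only bound on the length of a list is $|A|$. The process is also slow, since a coalition of size $s$ takes on the order of $\varepsilon^{-s}$ periods to form by accident.

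Within these limits, the recursion that defines coalition-proofness requires neither negotiation nor foresight. It is carried out by players who repeat what works, keep testing what is new, and are slower to give up old habits than recent ones.
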